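\documentclass[11pt, a4paper]{article}
\usepackage{amsmath, amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Pois}{\mathrm{Pois}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\err}{\mathcal{E}}

\begin{document}

\title{Adaptive likelihood ratio Haar normalization of Poisson counts at arbitrary intensities, and the price of adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A normalizing transform for independent counts $X_i\sim\Pois(\lambda_i)$, $i=1,\ldots,n$, should return $2\sqrt{\lambda_i}$ plus independent standard normal noise. For $n=2^J$, we construct a single randomized linear-time transform and bound its error at every $\lambda\in[0,\infty)^n$, with no assumption of smoothness, positivity or boundedness. The relative entropy between its output and the Gaussian target is at most $C\,D(\lambda)\log^2n$. Here $D(\lambda)$ is essentially the ideal thresholding risk of the likelihood ratio Haar coefficients of $\lambda$, with each term divided by one plus a local expected count. The counts can be recovered exactly from the output and an auxiliary vector, and every Lipschitz smoother keeps its Gaussian risk up to an explicit remainder. We prove two converses. First, the factor $\log^2n$ is the smallest possible. For large $n$, over intensities bounded below by $L$ with at most $N$ change-points, $2\le N\le\sqrt n$, the Le Cam distance between the Poisson and Gaussian models has exact order $\min\{1,(N/L)^{1/2}\log n\}$. Second, for every $\lambda$, our transform is minimax to within a factor of order $\log^4n$ over an explicit set of local perturbations of $\lambda$.
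\end{abstract}

\section{Introduction}

Count data arise in photon-limited imaging, astronomy and seismology, but most smoothers are designed for i.i.d.\ Gaussian noise. A common remedy is to transform the counts, smooth, and transform back. The square root of \citet{ansc} does this one observation at a time and needs large counts. Binning restores large counts \citep{bcz}, but no single bin width suits a signal of widely varying intensity. The Haar-Fisz transform \citep{fn} works at all dyadic scales at once. \citet{fry} improved it by replacing each Haar coefficient with the signed root of a likelihood ratio statistic. He proved consistency of the resulting thresholding estimator, and showed by simulation that the transformed data resemble a signal in Gaussian white noise.

The question behind these proposals is how close one can come to the model
\begin{equation}\label{eq:target}
Y=2\sqrt\lambda+Z,\qquad Z\sim N(0,I_n),
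\end{equation}
with one transform that is told nothing about $\lambda$. The form of (\ref{eq:target}) matters. Its noise is jointly Gaussian with the variance that loses no information. Its mean is a pointwise function of $\lambda$, so a smoother can exploit any structure in $\sqrt\lambda$, and the final inversion is a squaring.

We answer this question, for $n=2^J$, up to logarithmic factors at every intensity. Theorem \ref{th:main} gives a transform whose error in relative entropy is at most $C\,D(\lambda)\log^2n$ for all $\lambda\in[0,\infty)^n$, where $D(\lambda)$ is an explicit function of the likelihood ratio Haar coefficients of $\lambda$. Theorem \ref{th:price} shows that $\log^2n$ cannot be replaced by anything of smaller order. It does so by finding the exact order of the Le Cam distance over piecewise-constant intensities with a given lower bound and between $2$ and $\sqrt n$ permitted change-points. Theorem \ref{th:local} shows that an error of order $D(\lambda)/\log n$ is unavoidable on a set of local perturbations of any given $\lambda$.

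The closest earlier results belong to the theory of asymptotic equivalence. \citet{nus} and \citet{gn} treat H\"older classes of smoothness above $1/2$ that are bounded away from zero. \citet{bclz} give an explicit invertible map for Poisson processes, again with intensities bounded away from zero, under two Besov conditions and with a bin width chosen from the parameter class. \citet{rs} find the exact order of the Le Cam distance on H\"older classes of known smoothness in $(1/2,1]$, allowing small but not arbitrarily small intensities. In each case the map is built for a given class, and the bound is informative only when the total variation distance is small. In other directions, \citet{lbp} convert some non-Gaussian location models into Gaussian ones of larger variance, and \citet{p2g} learn an invertible normalizing map from images.

Our approach differs in that the map adapts to the data, the bound holds for each $\lambda$ separately, and relative entropy remains informative when asymptotic equivalence fails. Several ingredients are borrowed. The two scalar maps in Section \ref{ssec:tree} are those of \citet{bclz}, and dyadic quantile transforms go back to \citet{kmt}. Letting two halves of the sample tune each other is the globalization device of \citet{nus}. Comparing Bayes risks to bound a deficiency from below follows \citet{bz} and \citet{rs}. The main new steps are a choice of bins that keeps the map invertible, an exponential inequality that allows the bins to depend on the data being transformed, and the identification of $D(\lambda)$ and $\log^2n$ from both sides.

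Section \ref{sec:meth} defines the transform. Section \ref{sec:th} states the upper bound and its consequences, and Section \ref{sec:ex} evaluates it in examples. Section \ref{sec:low} contains the lower bounds and Section \ref{sec:disc} some further remarks. The proofs of the theorems are in the appendix.

\section{General methodology}
\label{sec:meth}

Let $n=2^J$ with $J\ge1$, and let $X_i\sim\Pois(\lambda_i)$ be independent, $\lambda\in[0,\infty)^n$. Square roots of vectors are taken coordinatewise. We write $\varphi$ and $\Phi$ for the standard normal density and distribution function. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

A dyadic interval at scale $j$ is a set $v=\{(k-1)2^j+1,\ldots,k2^j\}\subseteq o:=\{1,\ldots,n\}$. If $j\ge1$, we call $v$ a {\em node} and denote its halves by $v_1$ and $v_2$. For a vector $x$, put $x_v=\sum_{i\in v}x_i$. The smooth and detail Haar coefficients are
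\[
s_v(x)=|v|^{-1/2}x_v,\qquad d_v(x)=|v|^{-1/2}(x_{v_1}-x_{v_2}).
\]
For $x\ge0$, let $\delta_v(x)=(x_{v_1}-x_{v_2})/x_v$, with $0/0=0$. The likelihood ratio Haar coefficient of \citet{fry} is
\[
g_v(x)=\sqrt{x_v}\,\psi(\delta_v(x)),\qquad \psi(\delta)=\mathrm{sign}(\delta)\{(1+\delta)\log(1+\delta)+(1-\delta)\log(1-\delta)\}^{1/2}.
\]
We also use the contrast $e_v(x)=\sqrt2(\sqrt{x_{v_1}}-\sqrt{x_{v_2}})$. The series $\psi(\delta)^2=\sum_{k\ge1}\delta^{2k}/\{k(2k-1)\}$ gives, for $|\delta|\le1$,
\begin{equation}\label{eq:psi}
|\delta|\le|\psi(\delta)|\le\min\{1.2|\delta|,\,|\delta|+|\delta|^3\},\qquad |e_v(x)|/2\le|g_v(x)|\le1.2\,|e_v(x)|.
\end{equation}
For the second pair of inequalities, note that $|e_v|$ lies between $\sqrt{x_v}|\delta_v|$ and $\sqrt{2x_v}|\delta_v|$.

\subsection{The transform for a given tree}
\label{ssec:tree}

A {\em tree} $T$ is a possibly empty set of nodes such that every node containing a member of $T$ is in $T$. Its {\em bins} are the maximal dyadic intervals not in $T$, and they partition $o$. The $n$ functionals $s_b$, for bins $b$, and $d_v$, for nodes $v\notin T$, are the coordinates in an orthonormal basis of $\mathbb R^n$.

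Let $F_\nu$ and $f_\nu$ be the distribution function and mass function of $\Bin(\nu,1/2)$. Let $U_v$ and $V_b$ be independent uniform variables on $(0,1)$, indexed by all nodes and all dyadic intervals respectively. Given counts $x$, we define $G_T(x)\in\mathbb R^n$ by its coordinates
\begin{align}
s_b(G_T(x))&=2\sqrt{x_b+V_b}&&\text{for bins }b,\label{eq:bin}\\
d_v(G_T(x))&=z_v:=\Phi^{-1}\{F_{x_v}(x_{v_1}-1)+U_vf_{x_v}(x_{v_1})\}&&\text{for }v\notin T.\label{eq:split}
\end{align}
The score $z_v$ is a version of $g_v(x)$ calibrated to be exactly standard normal when the two halves of $v$ have equal mean; see Lemma \ref{lem:zs}.

The counts can be read back from $y=G_T(x)$. First, $x_b=\lfloor\max\{s_b(y),0\}^2/4\rfloor$. Then, from coarse to fine scales, $x_{v_1}$ is the smallest $k$ with $F_{x_v}(k)\ge\Phi(d_v(y))$. These rules define a map $G_T^{-1}$ on all of $\mathbb R^n$.

\subsection{The adaptive transform}
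\label{ssec:ad}

Formula (\ref{eq:bin}) is accurate when the bin has a large expected count, whereas (\ref{eq:split}) is accurate when $\lambda$ is nearly flat. We choose between them by thresholding. Put $t=\sqrt{\log n}$.

\begin{enumerate}
\item Draw $X_i'\sim\Bin(X_i,1/2)$ independently, and put $X''=X-X'$.
\item Let $T_1$ be the smallest tree containing all $v$ with $|g_v(X')|>21t$. Put $Y''=G_{T_1}(X'')$.
\item Let $T_2$ be the smallest tree containing all $v$ with $|d_v(Y'')|>4t$. Put $Y'=G_{T_2}(X')$, using new uniform variables.
\item Return $Y=(Y'+Y'')/\sqrt2$ and the auxiliary vector $W=(Y'-Y'')/\sqrt2$.
\end{enumerate}

We call $X\mapsto Y$ the {\em adaptive likelihood ratio Haar transform} and denote it by $G$. It takes $O(n)$ operations, if a random draw or an evaluation of $F_\nu$ or $\Phi^{-1}$ counts as one. To invert it, compute in turn $Y'$ and $Y''$, then $T_2$, $X'=G_{T_2}^{-1}(Y')$, $T_1$ and $X''=G_{T_1}^{-1}(Y'')$. This defines a map $H$ on $\mathbb R^{2n}$ with $H(Y,W)=X$ almost surely.

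\section{Theoretical analysis of the adaptive transform}
\label{sec:th}

Write $m_v=\min(\lambda_{v_1},\lambda_{v_2})$ for the expected count in the fainter half of $v$, and define
\begin{equation}\label{eq:D}
D(\lambda)=\frac1{1+\lambda_o}+\sum_{\text{nodes }v}D_v(\lambda),\qquad D_v(\lambda)=\frac{\min\{g_v(\lambda)^2,1\}}{1+m_v}.
\end{equation}
A {\em transform} is any Markov kernel $K$ from count vectors to $\mathbb R^n$. With $\KL$ denoting relative entropy, its error at $\lambda$ is
\[
\err(K,\lambda)=\KL\{\text{law of }K(X)\,\|\,N(2\sqrt\lambda,I_n)\}.
\]

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that, for all $n=2^J\ge2$ and all $\lambda\in[0,\infty)^n$,
\[
\err(G,\lambda)\le\KL\{\text{law of }(Y,W)\,\|\,N(2\sqrt\lambda,I_n)\otimes N(0,I_n)\}\le\epsilon(\lambda):=C\,D(\lambda)\log^2n.
\]
\end{theorem}

The sum $\sum_v\min\{g_v(\lambda)^2,1\}$ is the analogue of the ideal risk of \citet{dj}. In (\ref{eq:D}), each of its terms is discounted by a local count. Flat regions therefore cost nothing beyond the first term, however faint they are, and features cost little wherever they are well lit. As a result, normalizing a signal can be much cheaper than estimating it.

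\begin{corollary}\label{cor:main}
In the setting of Theorem \ref{th:main}, let $\theta=2\sqrt\lambda$ and $Z\sim N(0,I_n)$.
\begin{enumerate}
\item[(a)] For every smoother $S:\mathbb R^n\to\mathbb R^n$ with Euclidean Lipschitz constant $\kappa$,
\[
\left|\{E\|S(Y)-\theta\|^2\}^{1/2}-\{E\|S(\theta+Z)-\theta\|^2\}^{1/2}\right|\le\kappa\{2\epsilon(\lambda)\}^{1/2}.
\]
\item[(b)] For every Borel set $A$ and $r>0$, if $P(\theta+Z\in A)\le e^{-r}$, then $P(Y\in A)\le\{\epsilon(\lambda)+\log2\}/r$.
\item[(c)] For every $\Theta\subseteq[0,\infty)^n$, the Le Cam distance $\Delta(\Theta)$ between the Poisson model and (\ref{eq:target}), both with $\lambda\in\Theta$, is at most $\sup_{\lambda\in\Theta}\epsilon(\lambda)^{1/2}$.
\end{enumerate}
\end{corollary}

{\bf Proof.} By \citet{tal}, a law with relative entropy $\epsilon$ from $N(\theta,I_n)$ can be coupled with it at mean squared distance at most $2\epsilon$. This gives (a). Part (b) follows by applying the data processing inequality to the indicator of $A$. For (c), use Pinsker's inequality with the kernel $G$ in one direction. In the other, append an independent $N(0,I_n)$ vector to the Gaussian data, apply $H$, and use data processing.

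\vspace{10pt}

Part (a) justifies the transform--smooth--invert recipe, since $\hat\lambda_i=\max\{S(Y)_i,0\}^2/4$ satisfies $4\|\sqrt{\hat\lambda}-\sqrt\lambda\|^2\le\|S(Y)-\theta\|^2$. It holds with $\kappa=1$ for least squares with any closed convex penalty or constraint, including total variation denoising and soft thresholding in any orthonormal basis. Part (b) covers arbitrary procedures whose Gaussian failure probability is exponentially small.

\section{Specific examples}
\label{sec:ex}

In this section we assume $\min_i\lambda_i\ge L>0$, so that $m_v\ge|v|L/2$.

\subsection{Piecewise-constant intensities}

Let $\Theta(N,L)$ be the set of such $\lambda$ with at most $N$ change-points. At each scale, at most $N$ nodes have $g_v(\lambda)\neq0$. Hence
\begin{equation}\label{eq:pc}
D(\lambda)\le(2N+1)/L\qquad\text{on }\Theta(N,L),
\end{equation}
whatever the sizes of the jumps. For the constant intensity $\lambda_i=1$, Theorem \ref{th:main} gives an error of order at most $n^{-1}\log^2n$. Applying (\ref{eq:bin}) to each observation separately gives an error of order $n$.

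\subsection{Bounded variation and smoothness classes}

The contrast $|e_v(\lambda)|$ is at most $|v|^{1/2}$ times the oscillation of $\sqrt\lambda$ on $v$. If $\sqrt\lambda$ has total variation $V$, then $\min(g^2,1)\le|g|$ and (\ref{eq:psi}) give
\[
D(\lambda)\le(n^{-1}+6V)/L.
\]
For fixed $V$ and $L$, the error is $O(\log^2n)$, while the minimax total squared error in the Gaussian model is of order $n^{1/3}$.

Next suppose that $\sum_{i\le n-l}(\sqrt{\lambda_{i+l}}-\sqrt{\lambda_i})^2\le Rn(l/n)^{2s}$ for all $l$, where $0<s\le1$. By the triangle inequality, the sum of $e_v(\lambda)^2$ over $|v|=2l$ is at most twice the left-hand side. For fixed $R$, $L$ and $s$, we obtain
\[
D(\lambda)=O\Big(\sum_{j=1}^J2^{-j}\min\{n2^{-j},\,n^{1-2s}2^{2js}\}\Big)=
\begin{cases}O(n^{1-2s})&s<1/2,\\ O(\log n)&s=1/2,\\ O(n^{(1-2s)/(1+2s)})&s>1/2.\end{cases}
\]
In all three cases $\epsilon(\lambda)=o(n^{1/(2s+1)})$, so the remainder in Corollary \ref{cor:main}(a) is negligible against the usual Gaussian minimax rate. For $s>1/2$, the bound on $D(\lambda)$ has the order of the squared Le Cam distance found by \citet{rs} for H\"older classes in the point process model. Their class-specific map does not pay our factor $\log^2n$.

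\section{Links between $D(\lambda)$ and the best possible transform}
\label{sec:low}

We first show that the logarithmic factor in Theorem \ref{th:main} is the right one. The notation $\asymp$ means equality up to absolute constant factors.

\begin{theorem}\label{th:price}
There is an absolute $n_0$ such that, for $n=2^J\ge n_0$, integers $2\le N\le\sqrt n$ and $L>0$,
\[
\Delta(\Theta(N,L))\asymp\min\{1,(N/L)^{1/2}\log n\}.
\]
If also $L\ge\log^2n$, then
\[
\inf_K\sup_{\lambda\in\Theta(N,L)}\err(K,\lambda)\asymp\frac{N\log^2n}{L}.
\]
The transform $G$, which uses neither $N$ nor $L$, attains these orders.
\end{theorem}

If the change-points were known, one could apply (\ref{eq:bin}) to each segment and fill the remaining directions with artificial Gaussian noise. By Lemma \ref{lem:bin}, the error would be $O(N/L)$. The factor $\log^2n$ is thus a price for not knowing where the features are. In the range of the theorem, the two models are asymptotically equivalent if and only if $L/(N\log^2n)\to\infty$. This is stricter than the condition $L/\log n\to\infty$ under which their sparse detection boundaries agree \citep{acw}.

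We next show that $D(\lambda)$ measures the difficulty at each individual $\lambda$. A transform designed for one $\lambda$ can ignore the data, so the comparison must be made over a neighborhood. For a node $v$, let $u(v)$ be a half of $v$ with total $m_v$, and let $h_v=\min\{|g_v(\lambda)|,1\}$. To {\em perturb} $v$ is to multiply $\lambda$ on $u(v)$ by the constant that raises $2\sqrt{\lambda_{u(v)}}$ by $h_v$. If $m_v=0$, the new mass is spread evenly over $u(v)$ instead. This moves the Gaussian mean by a distance $h_v\le1$.

For $1\le j\le J$, let $\Theta_j(\lambda)$ consist of the vectors obtained by perturbing any subset of the nodes at scale $j$. Define $\Theta_{J+1}(\lambda)$ in the same way from one fictitious node with $u(v)=o$, $m_v=\lambda_o$ and $h_v=1$. Put $\Theta(\lambda)=\bigcup_j\Theta_j(\lambda)$.

\begin{theorem}\label{th:local}
For all $n=2^J\ge2$ and all $\lambda\in[0,\infty)^n$,
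\[
\frac{c\,D(\lambda)}{\log n}\le\inf_K\max_{\lambda'\in\Theta(\lambda)}\err(K,\lambda')\le\max_{\lambda'\in\Theta(\lambda)}\err(G,\lambda')\le C\,D(\lambda)\log^3n.
\]
\end{theorem}

The competing transform $K$ may depend on $\lambda$. The lower bound accounts for both the numerator and the denominator in (\ref{eq:D}), at high and at low counts.

\section{Additional discussion}
\label{sec:disc}

Only the binary tree structure of the index set is used. Theorem \ref{th:main} therefore applies to images with dyadic side lengths, with rectangles halved along alternating axes.

The thresholds $21t$ and $4t$ were chosen to shorten the proof, and we make no claim about their numerical performance. We have not closed the logarithmic gap in Theorem \ref{th:local}. We also do not treat the scaled chi-squared model of \citet{fry}. There, the law of a split depends on the variation of the signal within each half, so the factorization (\ref{eq:dens}) below is not available.

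\appendix

\section{Technical results}

Let $p_\mu$ be the $\Pois(\mu)$ mass function and $I(x,\mu)=x\log(x/\mu)-x+\mu$. Put $r_\mu(x)=\mathrm{sign}(x-\mu)\{2I(x,\mu)\}^{1/2}$. We have $I(x,\mu)\ge(\sqrt x-\sqrt\mu)^2$, so the Chernoff bound gives
\begin{equation}\label{eq:tail}
P(|\sqrt\xi-\sqrt\mu|>x)\le2e^{-x^2}\qquad\text{for }\xi\sim\Pois(\mu).
\end{equation}
With $w=2\sqrt x-2\sqrt\mu$, Taylor's theorem gives
\begin{equation}\label{eq:r}
r_\mu(x)=w+\frac{w^2}{12\sqrt\mu}+O(|w|^3/\mu)\qquad\text{for }|w|\le\sqrt\mu.
\end{equation}

\begin{lemma}\label{lem:zs}
For integers $\nu\ge1$ and $0\le k\le\nu$, we have $F_\nu(k-1)\le\Phi\{\sqrt\nu\,\psi(2k/\nu-1)\}\le F_\nu(k)$. For $\xi\sim\Pois(\mu)$, $\mu>0$, and integers $k\ge0$, we have $P(\xi<k)\le\Phi(r_\mu(k))\le P(\xi\le k)$.
\end{lemma}

{\bf Proof.} \citet{zs} prove that, for $\xi\sim\Bin(\nu,p)$ and $0<k<\nu$, the value of $\Phi$ at the signed root of the likelihood ratio statistic of $k$ lies between $P(\xi<k)$ and $P(\xi\le k)$. The end cases follow from $\Phi(-x)\le e^{-x^2/2}$. Take $p=1/2$ for the first claim. For the second, take $p=\mu/\nu$ and let $\nu\to\infty$.

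\vspace{10pt}

For a law $P$ on $\mathbb R$ with a density, define
\[
\mathcal R(P,h)=\log E_P\{dP/dN(h,1)\}^{1/4}.
\]
By Jensen's inequality, $\KL\{P\|N(h,1)\}\le4\mathcal R(P,h)$.

\begin{lemma}\label{lem:shift}
Let $Q=N(a,1)$ and $R=dP/dQ$. For every $h$,
\begin{align*}
\mathcal R(P,h)&\le\log E_QR^{3/2}+(h-a)^2,\\
\log E_QR^{3/2}&\le C\,E_Q[\min\{\log^2R,1\}(1+R^{3/2})].
\end{align*}
\end{lemma}

{\bf Proof.} Let $M=dN(h,1)/dQ$. H\"older's inequality gives
\[
e^{\mathcal R(P,h)}=E_QR^{5/4}M^{-1/4}\le(E_QR^{3/2})^{5/6}(E_QM^{-3/2})^{1/6}.
\]
Here $E_QM^{-3/2}=\exp\{15(h-a)^2/8\}$ and $E_QR^{3/2}\ge1$, which proves the first bound. For the second, use $E_QR=1$ and the elementary inequality $R^{3/2}-1-\frac32(R-1)\le C\min\{\log^2R,1\}(1+R^{3/2})$.

\vspace{10pt}

The next two lemmas strengthen the Hellinger bounds in Theorems 4 and 5 of \citet{bclz} to exponential moments.

\begin{lemma}\label{lem:bin}
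Let $P$ be the law of $2\sqrt{\xi+V}$, where $\xi\sim\Pois(\mu)$, $\mu\ge0$, and $V$ is an independent uniform variable. Then $\mathcal R(P,h)\le C/(1+\mu)+(h-2\sqrt\mu)^2$.
\end{lemma}

{\bf Proof.} Take $a=2\sqrt\mu$ in Lemma \ref{lem:shift}, and write $w=y-a$ and $k=\lfloor y^2/4\rfloor$. Then $R(y)=(y/2)p_\mu(k)/\varphi(w)$ for $y>0$, and $R(y)=0$ otherwise. Stirling's formula gives $p_\mu(k)\le C(k+1)^{-1/2}\exp\{-(\sqrt k-\sqrt\mu)^2\}$. Since $y/2\le\sqrt{k+1}$ and $|y-2\sqrt k|\le2$,
\[
R\le C\exp(w^2/4+|w|).
\]
Thus $E_Q(1+w^6)(1+R^{3/2})\le C$, which settles the case $\mu\le4$.

Let $\mu>4$ and $|w|\le\sqrt\mu$. Then $k\asymp\mu$, and Stirling's formula gives $\log R=w^2/2-I(k,\mu)+O(1/\mu)$. As $\partial I/\partial x=\log(x/\mu)$, replacing $k$ by $y^2/4$ changes $I$ by $O\{(1+|w|)/\sqrt\mu\}$. By (\ref{eq:r}), $|\log R|\le C(1+|w|^3)/\sqrt\mu$. For $|w|>\sqrt\mu$, we have $1\le w^2/\mu$. Hence $\min\{\log^2R,1\}\le C(1+w^6)/\mu$ everywhere, and Lemma \ref{lem:shift} applies.

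\vspace{10pt}

\begin{lemma}\label{lem:split}
Let $P$ be the law of the score (\ref{eq:split}) when $x_v=\nu\ge0$ is fixed and $x_{v_1}\sim\Bin(\nu,(1+\delta)/2)$. Then
\[
\mathcal R(P,h)\le C\{(h-\sqrt\nu\,\delta)^2+\delta^2\mathbb I(\nu\ge1)+\nu\delta^4\}.
\]
\end{lemma}

{\bf Proof.} The density of $P$ is $\varphi(z)(1+\delta)^k(1-\delta)^{\nu-k}$, where $k=k(z)$ is the smallest integer with $F_\nu(k)\ge\Phi(z)$. If $\nu=0$, then $P=N(0,1)$ and the claim holds. Assume $\nu\ge1$ and, by symmetry, $\delta\ge0$. We use Lemma \ref{lem:shift} and write $w=z-a$.

If $\delta\ge1/10$, take $a=\sqrt\nu\,\delta$. Then $R\le2^\nu e^{-aw-a^2/2}$, so $\log E_QR^{3/2}\le C\nu\le C\nu\delta^4$.

If $\delta<1/10$, put $\beta=\mathrm{artanh}\,\delta\in[\delta,\delta+\delta^3]$, $a=\sqrt\nu\,\beta$ and $S=2k-\nu$. Then
\[
\log R=\beta(S-\sqrt\nu\,z)+\nu(\beta^2/2-\log\cosh\beta),
\]
and the last term lies in $[0,\nu\beta^4/12]$. For $z>0$ we have $S\ge0$, and we claim that
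\begin{equation}\label{eq:tus}
-2-z^3/\sqrt\nu\le S-\sqrt\nu\,z\le2.
\end{equation}
If $S\ge2$, Lemma \ref{lem:zs} and (\ref{eq:psi}) give $\sqrt\nu\,z\ge\nu\psi((S-2)/\nu)\ge S-2$, which proves the upper bound. For the lower bound, we may assume $\sqrt\nu\,z>S+2$. If $k=\nu$, then $z>\sqrt\nu$ and $\sqrt\nu\,z\le z^3/\sqrt\nu$. Otherwise $x=(S+2)/\nu\le\min(1,z/\sqrt\nu)$, and the same two results give $\sqrt\nu\,z\le\nu(x+x^3)\le S+2+z^3/\sqrt\nu$. This proves (\ref{eq:tus}).

Almost everywhere, $S$ is an odd function of $z$. For $z<0$, therefore,
\[
-2\le S-\sqrt\nu\,z\le2+\min(|z|^3/\sqrt\nu,\sqrt\nu\,|z|)\le2+z^2\le2+w^2.
\]
For $z>0$, we have $z^3\le4|w|^3+4a^3$. Altogether,
\[
-\beta(2+4|w|^3)-4\nu\beta^4\le\log R\le\beta(2+w^2)+\nu\beta^4/12.
\]
In particular, $R^{3/2}\le C\exp(w^2/6+\nu\beta^4)$. If $\nu\beta^4\ge1$, this gives $\log E_QR^{3/2}\le C\nu\beta^4$. If $\nu\beta^4<1$, the second bound of Lemma \ref{lem:shift} gives $\log E_QR^{3/2}\le C(\beta^2+\nu\beta^4)$. Finally, $(a-\sqrt\nu\,\delta)^2\le\nu\delta^6$.

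\vspace{10pt}

From here to the end of the proof of Theorem \ref{th:main}, put $\mu=\lambda/2$ and $\theta=2\sqrt\mu$. The symbols $\delta_v$, $g_v$, $m_v$, $D_v$ and $D$ without an argument refer to $\mu$. Note that $D\le2D(\lambda)$, and that $X'$ and $X''$ are independent Poisson vectors with mean $\mu$. For a tree $T$, define
\[
\tau(T)=\max\Big(1,\max_{v\notin T}g_v^2\Big),\qquad \Gamma(T)=\sum_{\text{bins }b}\frac1{1+\mu_b}.
\]
Since $\mu_v\delta_v^2\le g_v^2$,
\begin{equation}\label{eq:dv}
\delta_v^2\min(\mu_v,1)\le\frac{2g_v^2}{1+m_v}\le2\tau(T)D_v\qquad\text{for }v\notin T.
\end{equation}
If $g_v^2<1$, then $m_v=\mu_v(1-|\delta_v|)/2\ge(\mu_v-\sqrt{\mu_v})/2$. Hence, for any intensity vector $\mu$,
\begin{equation}\label{eq:bal}
g_v^2<1\quad\Longrightarrow\quad1+m_v\ge(1+\mu_v)/4.
\end{equation}

The coordinates of $G_T(X')$ are roughly centered at $2\sqrt{\mu_b}$ and $\sqrt{\mu_v}\,\delta_v$. The next lemma compares these values with the coordinates of $\theta$.

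\begin{lemma}\label{lem:centre}
For every tree $T$,
\[
B(T):=\sum_{\text{bins }b}\{2\sqrt{\mu_b}-s_b(\theta)\}^2+\sum_{v\notin T}\{\sqrt{\mu_v}\,\delta_v-d_v(\theta)\}^2\le C\tau(T)^2D.
\]
\end{lemma}

{\bf Proof.} Put $\rho_v=2(\mu_v/|v|)^{1/2}$ and $\alpha_v=\rho_v\delta_v^2$. The halves of $v$ have $\rho$-values $\rho_v(1\pm\delta_v)^{1/2}$, and $\rho_{\{i\}}=\theta_i$. For any dyadic interval $u$ and $i\in u$, telescoping gives
\begin{equation}\label{eq:tel}
\rho_u+\sum_{w:\,i\in w\subseteq u}\pm\frac{\rho_w\delta_w}2-\theta_i=\sum_{w:\,i\in w\subseteq u}\frac{\rho_w}2\{(1\pm\delta_w)^{1/2}-1\}^2.
\end{equation}
The sums run over nodes, and the sign is positive when $i\in w_1$. Each term on the right lies in $[\alpha_w/12,\alpha_w/2]$. When $u$ is a bin, the left side is the $i$th entry of the vector whose coordinates are squared in $B(T)$. Hence
\[
B(T)\le\sum_i\Big(\sum_{v\notin T,\,v\ni i}\alpha_v\Big)^2\le2A_1+2A_2,
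\]
where $A_1$ and $A_2$ are the same expression restricted to nodes with $\mu_v\ge1$ and $\mu_v<1$ respectively.

Let $v\notin T$ with $\mu_v\ge1$. For $w\supseteq v$ with $w\notin T$, we have $\alpha_w\le2\tau(T)(\mu_v|w|)^{-1/2}$. Summing a geometric series,
\[
A_1\le2\sum_{v\notin T,\,\mu_v\ge1}|v|\alpha_v\sum_{w\supseteq v,\,w\notin T}\alpha_w\le C\tau(T)\sum_{v\notin T,\,\mu_v\ge1}\delta_v^2.
\]
Summing (\ref{eq:tel}) over $i\in u=v$ cancels the signed terms and gives $\sum_{w\subseteq v}|w|\alpha_w\le12|v|\rho_v$. Therefore
\[
A_2\le2\sum_{v\notin T,\,\mu_v<1}\alpha_v\sum_{w\subseteq v}|w|\alpha_w\le96\sum_{v\notin T,\,\mu_v<1}\mu_v\delta_v^2.
\]
Now apply (\ref{eq:dv}).

\vspace{10pt}

\begin{lemma}\label{lem:trees}
For $i=1,2$, we have $E\,\Gamma(T_i)\le CJD$ and $E\,\tau(T_i)^2\le C\log^2n$.
\end{lemma}

{\bf Proof.} Let $T^+$ be the smallest tree containing all $v$ with $g_v^2\ge1$. Each $v\in T^+$ contains a node $w$ with $g_w^2\ge1$ and $1/(1+m_v)\le4D_w$. Indeed, take $w=v$ if possible, and use (\ref{eq:bal}) otherwise. Every bin of a tree $T$ is either $o$ or a half of a member of $T$, and each $w$ lies in at most $J$ nodes. Thus $\Gamma(T)\le(1+8J)D$ whenever $T\subseteq T^+$.

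We also have $\Gamma(T)\le n^3D$ for every tree. To see this, fix a bin $b$, and let $w$ be the smallest node strictly containing $b$ with $g_w^2\ge1$. Let $u$ be the half of $w$ containing $b$, or $u=o$ if there is no such $w$. Then $1/(1+\mu_u)\le D$, and (\ref{eq:bal}) gives $1+\mu_b\ge4^{-J}(1+\mu_u)$.

Let $z_v$ denote the score (\ref{eq:split}) of $X''$, which is defined for every node. We have $T_1\cup T_2\subseteq T^+$ unless some $v$ with $g_v^2<1$ has $|g_v(X')|>21t$ or $|z_v|>4t$. If the total in $v$ were split with equal probabilities, each of these events would have probability at most $2n^{-8}$, by the Chernoff bound and by exact normality respectively. The likelihood ratio of the true split to the equal split has second moment $E(1+\delta_v^2)^{X'_v}=\exp(\mu_v\delta_v^2)\le e$. By the Cauchy--Schwarz inequality, each event has true probability at most $3n^{-4}$. So $P(T_1\cup T_2\not\subseteq T^+)\le6n^{-3}$, and the first claim follows.

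For the second claim, let $\omega$ be the maximum of $|\sqrt{X'_v}-\sqrt{\mu_v}|$ and $|\sqrt{X''_v}-\sqrt{\mu_v}|$ over all dyadic intervals. By (\ref{eq:tail}), $P(\omega>x)\le8ne^{-x^2}$, so $E\omega^4\le Ct^4$. If $v\notin T_1$, then $|g_v(X')|\le21t$, and (\ref{eq:psi}) gives $|g_v|\le C(t+\omega)$. This settles $i=1$.

Suppose $\omega\le2t$, and let $v$ be a minimal member of $T_1$. Then $|e_v(X')|>21t/1.2=17.5t$. Both halves of $v$ are bins, so $|d_v(Y'')-e_v(X'')|\le\sqrt2$. Also $|e_v(X'')-e_v(X')|\le4\sqrt2\,\omega$. Since $t>0.83$, we get $|d_v(Y'')|>4t$. Hence $T_1\subseteq T_2$ and $\tau(T_2)\le\tau(T_1)$.

For general $\omega$, consider $v\in T_1\setminus T_2$. All nodes $w\subseteq v$ have $|d_w(Y'')|\le4t$. Let $\bar Y$ be $Y''$ averaged over the bins of $T_1$. On $v$, the vector $\bar Y$ is within Euclidean distance $4t\sqrt n$ of a constant vector, so its norms on $v_1$ and $v_2$ differ by at most $8t\sqrt n$. By (\ref{eq:bin}), its norm on $v_l$ is within $2\sqrt n$ of $2\sqrt{X''_{v_l}}$. Thus $|e_v(X'')|\le Ct\sqrt n$, and $\tau(T_2)\le C(nt^2+\omega^2)$ always holds. As $P(\omega>2t)\le8n^{-3}$, the second claim follows for $i=2$.

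\vspace{10pt}

{\bf Proof of Theorem \ref{th:main}.}

We first fix a tree $T$. The bin totals of $X'$ are independent Poisson variables. Given them, the counts are generated from coarse to fine scales by independent splits $\Bin(x_v,(1+\delta_v)/2)$. Therefore $G_T(X')$ has density
\begin{equation}\label{eq:dens}
q_T(y)=\prod_{\text{bins }b}\frac{\max\{s_b(y),0\}}2\,p_{\mu_b}(x_b)\prod_{v\notin T}\varphi(d_v(y))(1+\delta_v)^{x_{v_1}}(1-\delta_v)^{x_{v_2}},\qquad x=G_T^{-1}(y).
\end{equation}
Let $\ell_T$ be the logarithm of the ratio of $q_T$ to the $N(\theta,I_n)$ density. It is a sum of one term for each bin and one for each $v\notin T$. With $C_0$ a large absolute constant, define
\begin{align*}
\Psi_T(x)={}&C_0\sum_{\text{bins }b}\Big[\frac1{1+\mu_b}+\{2\sqrt{\mu_b}-s_b(\theta)\}^2\Big]\\
&+C_0\sum_{v\notin T}\big[\{\sqrt{x_v}\,\delta_v-d_v(\theta)\}^2+\delta_v^2\mathbb I(x_v\ge1)+x_v\delta_v^4\big].
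\end{align*}
Integrate out the splits from fine to coarse scales, applying Lemma \ref{lem:split} conditionally on $X'_v$. Then integrate out the bin totals with Lemma \ref{lem:bin}. This yields
\begin{equation}\label{eq:exp}
E\exp\{\ell_T(G_T(X'))/4-\Psi_T(X')\}\le1,
\end{equation}
and the same holds for $X''$. In particular, all these log-likelihood ratios are integrable. As there are finitely many trees, they remain integrable when the tree is random.

We now turn to the two rounds. Given $X'=x'$, the vector $Y''$ has density $q_{T_1(x')}$. Given $(x',y'')$, the vector $Y'$ is drawn from the kernel $G_T(x')$ with $T=T_2(y'')$. This kernel is supported on $\{y':G_T^{-1}(y')=x'\}$, and on that set its density times $P(X'=x')$ equals $q_T(y')$. Hence $(Y',Y'')$ has density
\[
q_{T_2(y'')}(y')\,q_{T_1(x')}(y''),\qquad x'=G_{T_2(y'')}^{-1}(y').
\]
Step 4 is a rotation that takes $N(\theta,I_n)^{\otimes2}$ to $N(2\sqrt\lambda,I_n)\otimes N(0,I_n)$. The relative entropy to be bounded is therefore
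\[
\mathcal I_1+\mathcal I_2,\qquad \mathcal I_1=E\,\ell_{T_1}(Y''),\quad\mathcal I_2=E\,\ell_{T_2}(Y').
\]

Since $T_1$ is independent of $X''$, (\ref{eq:exp}) and Jensen's inequality give $\mathcal I_1\le4E\Psi_{T_1}(X'')$. The tree $T_2$ is not independent of $X'$, but the first round controls the dependence. Let $\zeta$ consist of $X'$ and the uniform variables of Step 3. The relative entropy of the law of $(\zeta,Y'')$ from the product of the law of $\zeta$ and $N(\theta,I_n)$ is exactly $\mathcal I_1$. Under this product law, $T_2$ is independent of $\zeta$, so (\ref{eq:exp}) holds with $T=T_2$. The entropy inequality $E_Pf\le\KL(P\|Q)+\log E_Qe^f$ now gives $\mathcal I_2/4-E\Psi_{T_2}(X')\le\mathcal I_1$. Consequently,
\begin{equation}\label{eq:two}
\mathcal I_1+\mathcal I_2\le20E\Psi_{T_1}(X'')+4E\Psi_{T_2}(X').
\end{equation}

It remains to bound the right-hand side. Put $\eta_v(x)=(\sqrt{x_v}-\sqrt{\mu_v})^2+\mathbb I(x_v\ge1)$. Writing $\sqrt{x_v}=\sqrt{\mu_v}+(\sqrt{x_v}-\sqrt{\mu_v})$, we obtain
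\[
\Psi_T(x)\le C\Big\{\Gamma(T)+B(T)+\sum_{v\notin T}\mu_v\delta_v^4+\sum_{v\notin T}\delta_v^2\eta_v(x)\Big\}.
\]
For $v\notin T$, we have $\mu_v\delta_v^4\le\tau(T)\delta_v^2\min(\mu_v,1)$. By (\ref{eq:dv}) and Lemma \ref{lem:centre}, the two middle terms are at most $C\tau(T)^2D$.

For the last term, let $x$ be $X'$ or $X''$, and let $T$ be either random tree. If $\mu_v<1$, then $g_v^2<2$ and $E\eta_v\le3\mu_v$, so $E\delta_v^2\eta_v\le CD_v$. If $\mu_v\ge1$, then (\ref{eq:dv}) gives $\delta_v^2\eta_v\mathbb I(v\notin T)\le2\tau(T)D_v\eta_v$. By (\ref{eq:tail}), $E\eta_v^2\le C$, and the Cauchy--Schwarz inequality bounds the expectation by $CD_v\{E\tau(T)^2\}^{1/2}$.

Each expectation in (\ref{eq:two}) is thus at most $C\{E\Gamma(T_i)+D\,E\tau(T_i)^2\}$. Lemma \ref{lem:trees} and $D\le2D(\lambda)$ complete the proof.

\vspace{10pt}

{\bf Proof of Theorem \ref{th:price}.}

The upper bounds follow from Theorem \ref{th:main}, Corollary \ref{cor:main}(c) and (\ref{eq:pc}). For the lower bounds, we show that a single dim observation is easier to locate in Gaussian noise than in Poisson noise.

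Take $k=\lfloor N/2\rfloor$ disjoint blocks of length $B=\lfloor n/k\rfloor\ge\sqrt n$. Put
\[
\mu=16\max(L,\log^2n),\qquad h=\sqrt{2\log B},\qquad 2\sqrt{\mu_1}=2\sqrt\mu-h.
\]
Then $h^2\le\sqrt\mu/2$ and $\mu_1\ge\mu/4\ge L$. Let $\lambda$ equal $\mu$, except at one position in each block, where it equals $\mu_1$. These positions are drawn independently and uniformly. Every such $\lambda$ is in $\Theta(N,L)$.

In the Gaussian model, guess the position of the smallest observation in each block. Each guess succeeds with probability $\pi_G=E\Phi(h-M)$, where $M$ is the maximum of $B-1$ standard normal variables. We use the standard facts that $E(M-h)^2\le C$ and that $M-h\to0$ in probability as $B\to\infty$. For large $n$, they give $\pi_G\in[1/4,3/4]$ and $P(|M-h|\le1)\ge1/2$.

In the Poisson model, the likelihood ratio is monotone, so the Bayes rule also picks a smallest observation. Let $X_*$ be the minimum of $B-1$ independent $\Pois(\mu)$ variables. By Lemma \ref{lem:zs}, the success probability of the Bayes rule satisfies
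\[
\pi_P\le P\{\Pois(\mu_1)\le X_*\}\le E\,\Phi\{r_{\mu_1}(X_*+1)\}.
\]
Generate these Poisson variables as quantile transforms of standard normal variables with minimum $-M$. The event $A=\{|M|\le\mu^{1/4}\}$ has $P(A^c)\le2ne^{-\sqrt\mu/2}\le C/\sqrt\mu$. On $A$, Lemma \ref{lem:zs} gives $|X_*-r_\mu^{-1}(-M)|\le1$. Inverting (\ref{eq:r}), we find that on $A$
\[
2\sqrt{X_*+1}-2\sqrt{\mu_1}=h-M-\frac{M^2}{12\sqrt\mu}+O\Big(\frac{1+|M|}{\sqrt\mu}\Big).
\]
This quantity is at most $|h-M|+C$ in absolute value. Applying (\ref{eq:r}) with $\mu_1$ and taking expectations,
\[
\pi_P\le E\,\Phi\Big(h-M-\frac{M^2}{12\sqrt\mu}\Big)+\frac{C(1+h)}{\sqrt\mu}.
\]
On $\{|M-h|\le1\}$, the shift $M^2/(12\sqrt\mu)$ lowers the value of $\Phi$ by at least $ch^2/\sqrt\mu$. For $n\ge n_0$, it follows that
\begin{equation}\label{eq:gap}
\gamma:=\pi_G-\pi_P\ge\frac{c\log n}{\sqrt\mu}.
\end{equation}

Now take any transform $K$, and let $S$ count the successes of the Gaussian rule. On Gaussian data, $S\sim\Bin(k,\pi_G)$ for every $\lambda$ in the support of the prior. Suppose instead that the rule is applied to $K(X)$. Given $X$ and $K(X)$, the dim positions are independent. The conditional success probabilities are at most the largest posterior probabilities in the blocks, which are i.i.d.\ with mean $\pi_P$. Under the prior, $S$ is therefore stochastically dominated by $\Bin(k,\pi_P)$.

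The entropy inequality with $f=-4\gamma S$ and Hoeffding's lemma give
\[
\err(K,\lambda)\ge4\gamma(k\pi_G-E_\lambda S)-2k\gamma^2.
\]
The prior mean of the right-hand side is at least $2k\gamma^2$. With (\ref{eq:gap}), this proves the bound on relative entropy.

For total variation, consider the event $\{S>s\}$ with $s=\lfloor(k-1)\pi_G\rfloor$. For some $\lambda$, its probabilities on Gaussian data and on $K(X)$ differ by at least
\[
P\{\Bin(k,\pi_G)>s\}-P\{\Bin(k,\pi_P)>s\}=\int_{\pi_P}^{\pi_G}k\,P\{\Bin(k-1,p)=s\}\,dp.
\]
By Stirling's formula, the integrand is at least $c\sqrt k$ for $0\le\pi_G-p\le1/(8\sqrt k)$. The integral is thus at least $c\min(1,\sqrt k\,\gamma)$, and (\ref{eq:gap}) completes the proof.

\vspace{10pt}

\begin{lemma}\label{lem:twopt}
Let $m\ge0$, $0<h\le1$ and $2\sqrt{m'}=2\sqrt m+h$. Let $P_0$ and $P_1$ be the images of $\Pois(m)$ and $\Pois(m')$ under the same Markov kernel into $\mathbb R$. With $Q_0=N(0,1)$ and $Q_1=N(h,1)$,
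\[
\KL(P_0\|Q_0)+\KL(P_1\|Q_1)\ge\frac{ch^2}{1+m}.
\]
\end{lemma}

{\bf Proof.} For every set $A$ and $\kappa\in(0,1]$,
\[
\kappa P_0(A)-P_1(A)\le V_\kappa:=\sum_i\max\{\kappa p_m(i)-p_{m'}(i),0\}.
\]
By Pinsker's inequality, it suffices to find $A$ and $\kappa$ with
\begin{equation}\label{eq:need}
\kappa Q_0(A)-Q_1(A)-V_\kappa\ge ch(1+m)^{-1/2}.
\end{equation}
Let $m_0$ be a large absolute constant. If $m\le m_0$, then $m'-m\le C_1h$ with $C_1=\sqrt{m_0}+1$. Take $\kappa=e^{-C_1h}$, for which $V_\kappa=0$, and $A=(-\infty,-C_1-1)$. On $A$ we have $dQ_1/dQ_0\le\kappa e^{-h}$, and (\ref{eq:need}) follows.

If $m>m_0$, put $a=\lfloor m-\sqrt m\rfloor$ and $z(s)=\Phi^{-1}(P\{\Pois(s)\le a-1\})$. A sum of $a$ standard exponential variables has distribution function $\Phi(-z(s))$ and density $p_s(a-1)$. For $s\in[m,m']$, the value $x=(s-a)/\sqrt a$ lies in $[1,3]$. The one-term Edgeworth expansions \citep[Sections XVI.2 and XVI.4]{fel} give, uniformly in such $x$,
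\begin{align*}
\Phi(-z(s))&=\Phi(x)-\frac{(x^2-1)\varphi(x)}{3\sqrt a}+o(a^{-1/2}),\\
\sqrt a\,p_s(a-1)&=\varphi(x)\Big\{1+\frac{x^3-3x}{3\sqrt a}\Big\}+o(a^{-1/2}).
\end{align*}
Since $(s/a)^{1/2}=1+x/(2\sqrt a)+O(1/a)$, for large $m_0$ we obtain
\[
-\sqrt s\,z'(s)=\frac{\sqrt s\,p_s(a-1)}{\varphi(z(s))}=1-\frac x{6\sqrt a}+o(a^{-1/2})\le1-\frac1{7\sqrt a}.
\]
As $\int_m^{m'}s^{-1/2}ds=h$, this gives $z(m')\ge z(m)-h+h/(7\sqrt a)$.

Take $\kappa=p_{m'}(a-1)/p_m(a-1)\le1$ and $A=(-\infty,z(m))$. The Poisson likelihood ratio is increasing, so $V_\kappa=\kappa\Phi(z(m))-\Phi(z(m'))$. The left side of (\ref{eq:need}) then equals $\Phi(z(m'))-\Phi(z(m)-h)$. This is at least $ch/\sqrt a$, because $z$ is bounded on $[m,m']$.

\vspace{10pt}

{\bf Proof of Theorem \ref{th:local}.}

Here $g_v$, $m_v$ and $D_v$ without an argument refer to $\lambda$. For the fictitious node, put $D_v=1/(1+\lambda_o)$.

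We begin with the lower bound. Choose $j$ such that the terms $D_v=h_v^2/(1+m_v)$ at scale $j$ sum to at least $D(\lambda)/(J+1)$. Discard the nodes with $h_v=0$, and perturb the others according to independent fair bits $\iota_v\in\{0,1\}$. This gives a random $\lambda'\in\Theta_j(\lambda)$ with $2\sqrt{\lambda'}=2\sqrt\lambda+\sum_v\iota_vh_v\phi_v$, where the $\phi_v$ are unit vectors with disjoint supports.

For any transform $K$, put $y_v=\langle K(X)-2\sqrt\lambda,\phi_v\rangle$. Relative entropy from a product law is at least the sum of the marginal relative entropies, so
\[
\err(K,\lambda')\ge\sum_v\KL\{\text{law of }y_v\,\|\,N(\iota_vh_v,1)\}.
\]
By convexity, averaging the law of $y_v$ over the other bits can only lower the mean of the term for $v$. The total $X_{u(v)}$ is sufficient for $\iota_v$. The averaged law is therefore the image of the law of $X_{u(v)}$ under a kernel that does not depend on $\iota_v$. By Lemma \ref{lem:twopt}, the prior mean of $\err(K,\lambda')$ is at least $c\sum_vD_v\ge cD(\lambda)/(J+1)$.

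For the upper bound, by Theorem \ref{th:main} it suffices to show that $D(\lambda')\le CJD(\lambda)$ on each $\Theta_j(\lambda)$. Perturbation only increases totals, so no denominator in (\ref{eq:D}) decreases. Two kinds of nodes $w$ are affected.

First, let $w$ lie inside a perturbed $u(v)$. If $h_v\le2\sqrt{m_v}$, the multiplier is at most $4$, and $D_w(\lambda')\le4D_w$. Otherwise $m_v<1/4$ and $\lambda'_{u(v)}\le h_v^2$. Since $g_w(\lambda')^2\le2\lambda'_w$, all such $w$ together contribute at most $2Jh_v^2\le3JD_v$.

Second, let $w$ be a node at scale $j$ or coarser. If $g_w^2\ge1$, then $D_w(\lambda')\le D_w$. Suppose $g_w^2<1$. The triangle inequality gives $\{e_w(\lambda')-e_w(\lambda)\}^2\le\sum_{v\subseteq w}h_v^2$, where $v$ runs over scale $j$. By (\ref{eq:bal}), $1+m_w\ge(1+m_v)/4$ for each such $v$. With (\ref{eq:psi}), this yields $D_w(\lambda')\le CD_w+C\sum_{v\subseteq w}D_v$. Each $v$ lies in at most $J$ nodes $w$, and summing over $w$ completes the proof.

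\begin{thebibliography}{99}

\bibitem[Anscombe(1948)]{ansc}
F.~J. Anscombe. The transformation of Poisson, binomial and negative-binomial data. {\em Biometrika}, 35:246--254, 1948.

\bibitem[Arias-Castro and Wang(2015)]{acw}
E.~Arias-Castro and M.~Wang. The sparse Poisson means model. {\em Electron. J. Stat.}, 9:2170--2201, 2015.

\bibitem[Brown et~al.(2010)]{bcz}
L.~D. Brown, T.~T. Cai and H.~H. Zhou. Nonparametric regression in exponential families. {\em Ann. Statist.}, 38:2005--2046, 2010.

\bibitem[Brown et~al.(2004)]{bclz}
L.~D. Brown, A.~V. Carter, M.~G. Low and C.-H. Zhang. Equivalence theory for density estimation, Poisson processes and Gaussian white noise with drift. {\em Ann. Statist.}, 32:2074--2097, 2004.

\bibitem[Brown and Zhang(1998)]{bz}
L.~D. Brown and C.-H. Zhang. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is $1/2$. {\em Ann. Statist.}, 26:279--287, 1998.

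\bibitem[Donoho and Johnstone(1994)]{dj}
D.~L. Donoho and I.~M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. {\em Biometrika}, 81:425--455, 1994.

\bibitem[Feller(1971)]{fel}
W.~Feller. {\em An Introduction to Probability Theory and Its Applications}, Vol.~II, 2nd edition. Wiley, 1971.

\bibitem[Fryzlewicz(2017)]{fry}
P.~Fryzlewicz. Likelihood ratio Haar variance stabilization and normalization for Poisson and other non-Gaussian noise removal. arXiv:1701.07263, 2017.

\bibitem[Fryzlewicz and Nason(2004)]{fn}
P.~Fryzlewicz and G.~P. Nason. A Haar-Fisz algorithm for Poisson intensity estimation. {\em J. Comput. Graph. Statist.}, 13:621--638, 2004.

\bibitem[Grama and Nussbaum(1998)]{gn}
I.~Grama and M.~Nussbaum. Asymptotic equivalence for nonparametric generalized linear models. {\em Probab. Theory Related Fields}, 111:167--214, 1998.

\bibitem[Koml\'os et~al.(1975)]{kmt}
J.~Koml\'os, P.~Major and G.~Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF. I. {\em Z. Wahrsch. Verw. Gebiete}, 32:111--131, 1975.

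\bibitem[Lou et~al.(2024)]{lbp}
M.~Lou, G.~Bresler and A.~Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717, 2024.

\bibitem[Nussbaum(1996)]{nus}
M.~Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. {\em Ann. Statist.}, 24:2399--2430, 1996.

\bibitem[Ray and Schmidt-Hieber(2018)]{rs}
K.~Ray and J.~Schmidt-Hieber. The Le Cam distance between density estimation, Poisson processes and Gaussian white noise. {\em Math. Stat. Learn.}, 1:101--170, 2018.

\bibitem[Talagrand(1996)]{tal}
M.~Talagrand. Transportation cost for Gaussian and other product measures. {\em Geom. Funct. Anal.}, 6:587--600, 1996.

\bibitem[Zhou et~al.(2026)]{p2g}
X.~Zhou, Z.~Xu, Y.~Qu, Q.~Zhang, X.~Hu and X.~Li. Poisson2Gaussian: self-supervised noise Gaussianization to enhance image denoising. arXiv:2606.23098, 2026.

\bibitem[Zubkov and Serov(2013)]{zs}
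A.~M. Zubkov and A.~A. Serov. A complete proof of universal inequalities for the distribution function of the binomial law. {\em Theory Probab. Appl.}, 57:539--544, 2013.

\end{thebibliography}

\end{document}
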